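# Policies for Multi-Agency Recovery of Rapidly Deteriorating Infrastructure with Unknown Repair Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An authority must allocate damaged infrastructure components to $M$ repair agencies before the components fail. It learns the speed of an agency only after the agency has worked for one time-step, and an agency must finish each component it receives. We ask what fraction of the full-information optimum the authority can guarantee when deterioration is at least as fast as repair. For rates that are homogeneous across components, equal costs and a divisibility condition, repairing the healthiest components first is known to guarantee $1/2$. In the same setting, we prove that the best guarantee is exactly $M/(2M-1)$ for deterministic policies. For randomized policies it is exactly $\min_{k\in\mathbb N}\frac{M^2+k(k+1)}{M(M+2k)}$, which exceeds $(\sqrt5-1)/2\approx0.618$ and tends to it. If the deterioration rate is held fixed as $M$ grows, the best limiting randomized guarantee valid for every such rate is instead $0.682\ldots$. For fixed $\varepsilon>0$, these guarantees can be achieved within a factor $1-\varepsilon$ in polynomial time. We also give policies, without running-time bounds, for component-dependent repair rates of product form and for unequal costs.

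## I. Introduction

After a disaster, an emergency authority may have to rely on contractors and volunteer teams that it has never seen at work. It can survey the damage in advance, but it finds out how quickly a team repairs only by giving the team something to repair. Meanwhile, unattended components deteriorate and some are lost.

Gehlot, Sundaram and Ukkusuri modeled such deterioration and repair for one agency [2], for interdependent components [3], and for several agencies under a budget [1]. For the case when deterioration is at least as fast as repair, [1] proposed an online policy that gives each free agency the healthiest remaining component. Theorem 2 of [1] shows that this policy saves at least half the optimal number of components when the rates are homogeneous across components, the costs are equal and a divisibility condition holds. That model treats the repair rates as known, yet the policy never uses them.

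In this paper, we ask whether losing one half is unavoidable when the agencies are untested. To our knowledge, this question has not been studied. The difficulty lies in the first allocation. A badly damaged component must be attended to at once, but it can use up a fast agency that would have saved many others. A lightly damaged component is a safe test of a fast agency, but it is wasted on a slow one.

Several lines of work have similarities with this problem. Speed-oblivious scheduling [4] and speed-robust scheduling [5] treat machines of unknown speed, but they minimize completion times, and their jobs neither deteriorate nor fail. In online throughput maximization [6] and online matching [7], the uncertainty concerns future arrivals, whereas all our components are present from the start.

We use several known ideas. Hiding one fast machine among slow ones is the argument behind Observation 1.1 of [4]. Random permutations and triangular hard instances are used in [7], and our impossibility proofs for randomized policies follow Yao's principle [8]. The polynomial-time implementation uses linear grouping [9].

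### A. Our contributions

First, under the assumptions of Theorem 2 of [1], we determine the best deterministic and randomized guarantees for every number $M$ of agencies (Theorems 1 and 2). The constant $1/2$ cannot be improved deterministically. Randomization raises it to $0.618\ldots$ and no further.

Second, under the same assumptions, we show that the sharp randomized constant is $0.682\ldots$ when the deterioration rate is fixed and $M$ grows (Theorem 3).

Third, we consider heterogeneous rates and costs, for which Examples 5 and 6 of [1] show that the healthiest-first policy loses its guarantee. For repair rates of product form that do not exceed the deterioration rates, we obtain $0.618\ldots-1/(4M^2)$ with equal costs (Theorem 4). With arbitrary costs we obtain $\sqrt2-1$, up to one component (Theorem 5).

Unlike the policy of [1], our policies use the speeds once they are revealed, and they solve a planning problem at that point. We give a polynomial-time approximation of this step for Theorems 1–3 only.

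The next section states the problem, and the three sections after it treat these cases in turn.

## II. Problem Statement

We use the dynamics of [1]. There are $N$ components (*nodes*) and $M$ agencies (*entities*), with $2\le M\le N$. Time-steps are indexed by $\mathbb N=\{0,1,\dots\}$, and we write $[r]=\{1,\dots,r\}$.

Node $j$ has initial health $v_0^j\in(0,1)$ and is allocated to at most one entity. In each time-step an entity targets at most one of its nodes. The health of $j$ rises by $\Delta_{inc}^{j,h}$ if entity $h$ targets it, and falls by $\Delta_{dec}^j$ if no entity does. Health is truncated to $[0,1]$, and the values $1$ (*permanent repair*) and $0$ (*permanent failure*) are absorbing.

Entity $h$ charges $c_h\ge0$ for each allocated node, and the total charge may not exceed a budget $\beta\in[0,\infty]$. The *reward* is the number of permanently repaired nodes. Let $J^*$ be the largest reward over all allocations and repair sequences.

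The following assumption holds throughout.

**Assumption 1.** For all $j$ and $h$, $\Delta_{inc}^{j,h}=\sigma_h\theta_j\le\Delta_{dec}^j$, where $\sigma_h,\theta_j>0$. We call $\sigma_h$ the *speed* of entity $h$.

**Definition 1.** At each time-step, an *online policy* may give any idle entity one node that is unallocated and has not failed, subject to the budget. The entity then targets that node until it is permanently repaired. The policy knows all the data except the speeds. The speed of an entity is revealed at the end of the first time-step in which it works.

The reward $J$ of an online policy is thus the number of nodes it allocates. The healthiest-first policy of [1] is an online policy in this sense.

**Definition 2.** A possibly randomized online policy is *$\alpha$-optimal* on a class of instances if $\mathbb E J\ge\alpha J^*$ for every instance in the class. The instance is fixed before the policy makes its random choices.

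**Problem 1.** Find the largest $\alpha$ for which an $\alpha$-optimal online policy exists.

We will use the following result (Theorem 1 of [2]).

**Lemma 1.** *Suppose $\Delta_{dec}^j\ge\Delta_{inc}^{j,h}$ for all $j$. If entity $h$ can permanently repair a set of nodes, then it can do so without ever leaving a node unfinished.*

Call a list of nodes *feasible* for $h$ if $h$ reaches each node before it fails when repairing them consecutively from time-step $0$. If $h$ starts node $j$ at time-step $t$, it finishes at

$$t+\left\lceil\frac{1-v_0^j+\Delta_{dec}^j\,t}{\sigma_h\theta_j}\right\rceil. \tag{1}$$

This is increasing in $t$, so deleting entries from a list preserves feasibility. Every list with one node is feasible. By Lemma 1, there are disjoint feasible lists $O_1,\dots,O_M$ that respect the budget and have total length $J^*$. We call them *optimal lists*.

When the costs are equal, let $B\le N$ be the largest number of nodes the budget can pay for. If $B\le M$, starting $B$ nodes at time-step $0$ is optimal. With equal costs we therefore assume $B>M$, so that $M\le J^*\le B$.

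## III. Policies for Homogeneous Rates and Equal Costs

In this section and the next, we use Assumption 2 of [1].

**Assumption 2.** For all $j$ and $h$, we have $\theta_j=1$, $\Delta_{dec}^j=\Delta_{dec}$ and $c_h=c$. The numbers $n_h=\Delta_{dec}/\sigma_h$ and $(1-v_0^j)/\sigma_h$ are positive integers.

Here the speed of an entity is simply the gain in health observed during its first time-step. Put $T=1/\Delta_{dec}$ and call $w_j=(1-v_0^j)T$ the *size* of node $j$. Number the nodes so that $w_1\le\dots\le w_N$. Node $j$ can be started at time-step $t$ if and only if $t+w_j<T$, and entity $h$ then finishes it at

$$t+n_h(t+w_j). \tag{2}$$

### A. Choosing the first nodes

**Lemma 2.** *Suppose Assumption 2 holds. A feasible list remains feasible if an entry is replaced by a node of no larger size, or if two adjacent entries are put in nondecreasing order of size. A feasible list has at most $\ell=1+\log_2(1+T)$ entries.*

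*Proof.* The first claim holds because (2) and the starting condition are monotone in $t$ and $w_j$.

Suppose sizes $w\ge w'$ are repaired in this order from time-step $t$, and write $n=n_h$. The second node is reached in time if and only if $(1+n)t+nw+w'<T$. The pair is finished at $(1+n)^2t+n((1+n)w+w')$. Since $n\ge1$, exchanging $w$ and $w'$ increases neither expression. Also $t+w'\le t+w<T$, so the second claim follows.

Finally, a repair started at $t$ takes at least $t+1$ time-steps. The $i$th entry therefore starts no earlier than $2^{i-1}-1$, which must be less than $T$. ∎

By Lemma 2, we may take the optimal lists to be increasing and to use only nodes in $[B]$. Our policies discard the other nodes. Thus we assume $N=B$, and the budget plays no further role.

> **Algorithm 1: Allocation from a starting set.** The input is a set $Q\subseteq[N]$ with $|Q|=M$ and $1\in Q$.
>
> 1. At time-step $0$, allocate $Q$ to the entities by a uniformly random bijection. Let $g_h$ be the node of entity $h$.
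> 2. At time-step $1$ all speeds are known. Find disjoint feasible lists of maximum total length such that the list of each entity $h$ begins with $g_h$, and follow them.

Let $F(r)=|Q\cap[r]|$ and $a=J^*-M$. Note that $a+1\le N-M+1$. The next lemma gives all our guarantees under Assumption 2.

**Lemma 3.** *Suppose Assumption 2 holds. There are entities $h_1,\dots,h_a$, depending only on the instance and with none repeated more than $\ell$ times, for which the following holds. Let $X_i=1$ if $g_{h_i}\le i$, and $X_i=0$ otherwise. Then, for every bijection in Step 1,*

$$J\ \ge\ M+\min_{1\le r\le a+1}\Big(r-F(r)+\sum_{i=r}^aX_i\Big). \tag{3}$$

*Proof.* At least $a$ entries of the optimal lists are not last in their list. Choose such entries $j_1<\dots<j_a$. Let $h_i$ be the entity whose list contains $j_i$, and let $j_i^+$ be the successor of $j_i$ in that list. Then $j_i\ge i$ and $j_i^+\ge i+1$.

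Call an index $i$ *active* if $X_i=1$. Form a bipartite graph by joining each active index $i$ to every node in $[i+1]\setminus Q$. We first turn any matching in this graph into lists allowed in Step 2.

If entity $h$ has no active index $i$ with $h_i=h$, give it the list $(g_h)$. Otherwise let $i_0$ be its least such index, and modify $O_h$ as follows.

- Replace $j_{i_0}$ by $g_h$, which satisfies $g_h\le i_0\le j_{i_0}$.
- For each matched index $i$ with $h_i=h$, replace $j_i^+$ by the partner of $i$, which is at most $i+1\le j_i^+$.
- Delete all other entries.

The entries $j_i^+$ concerned are distinct and come after $j_{i_0}$. The new lists are therefore disjoint, begin with the nodes $g_h$, and are feasible by Lemma 2. Hence $J-M$ is at least the size of a maximum matching. By König's theorem, this equals the size of a minimum vertex cover.

Given a cover, let $r+1$ be the least node of $[a+1]\setminus Q$ outside it, and put $r=a+1$ if there is none. We have $r\ge1$ because $1\in Q$. The cover contains the $r-F(r)$ nodes of $[r]\setminus Q$. It also contains every active index $i\ge r$, since such an index is adjacent to node $r+1$. This proves (3). ∎

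For $1\le m\le M$, let $Q_m$ consist of the $m$ healthiest nodes and the $M-m$ least healthy nodes. Then $F(r)=\min(r,m)$ for $r\le a+1$, so $r-F(r)\ge\sum_{i=m}^{r-1}X_i$. Since $\mathbb EX_i=F(i)/M$, Lemma 3 gives

$$J\ge M+\sum_{i=m}^aX_i,\qquad \mathbb EJ\ge M+\frac mM(a+1-m). \tag{4}$$

Our impossibility proofs use $\beta=\infty$ and positive integers $T$, $w_j<T$ and $n_h$. Any such choice satisfies Assumption 2. Call an entity *slow* if $n_h=T$, and call a node *critical* if it fails unless started at time-step $0$. In these instances the critical nodes are those of size $T-1$. By (2), a slow entity repairs at most one node, and so does any entity that takes a critical node.

### B. Deterministic policies

**Theorem 1.** *On instances with $M$ entities that satisfy Assumption 2, the largest $\alpha$ for which a deterministic online policy is $\alpha$-optimal is $M/(2M-1)$.*

*Proof.* Run Algorithm 1 with $Q_M$ and any fixed bijection. Then $X_i=1$ for $i\ge M$, so (4) gives $J\ge\max(M,a+1)$. Hence $J^*\le J+M-1\le(2M-1)J/M$.

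For the converse, fix an integer $k\ge1$, and let $b=\lceil M/(k+1)\rceil$ and $T=2\cdot3^k$. Take $M-b$ *light* nodes of size $1$ and $M$ *heavy* nodes of size $3^k$.

Run the given policy, and declare an entity slow if its first node is light. Give every other entity $n_h=2$. Since the policy is deterministic, it behaves in the same way on the resulting fixed instance. An entity that starts with a heavy node is busy until time-step $T$ or later. Thus no entity repairs two nodes, and $J\le M$.

At least $b$ entities have $n_h=2$. Each can repair $k$ light nodes by time-step $3^k-1$ and then still reach a heavy node. Since $kb\ge M-b$, they can repair all light nodes while every entity repairs one heavy node. Thus $J^*=2M-b$. Taking $k=M-1$ gives $b=1$. ∎

### C. Randomized policies

The following is the main result of this section. Let $\phi=(\sqrt5-1)/2$, so that $\phi^2=1-\phi$.

**Theorem 2.** *On instances with $M$ entities that satisfy Assumption 2, the largest $\alpha$ for which a randomized online policy is $\alpha$-optimal is*

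$$\rho_M=\min_{k\in\mathbb N}\frac{M^2+k(k+1)}{M(M+2k)}. \tag{5}$$

*It is attained by drawing $m\in\{\lfloor M\rho_M\rfloor,\lceil M\rho_M\rceil\}$ with mean $M\rho_M$ and running Algorithm 1 with $Q_m$. Moreover, $\rho_M>\phi$ for all $M$, and $\rho_M\to\phi$ as $M\to\infty$.*

*Proof.* Let $k$ attain the minimum in (5), and put $\mu=M\rho_M$. The term with index $0$ shows that $\mu\le M$. Since $M^2+i(i+1)\ge M+2i$ for all $i\in\mathbb N$, we also have $\mu\ge1$. Thus $1\le m\le M$.

The function $G(i)=M^2+i(i+1)-\mu(M+2i)$ is nonnegative on $\mathbb N$ and vanishes at $k$. The inequality $G(k+1)\ge G(k)$ gives $\mu\le k+1$. If $k\ge1$, the inequality $G(k-1)\ge G(k)$ gives $\mu\ge k$. Hence $m\in\{k,k+1\}$, and so $m^2=(2k+1)m-k(k+1)$. Averaging (4) over $m$ yields

$$\mathbb EJ\ \ge\ M+\frac{k(k+1)}M+\rho_M(a-2k)=\rho_M(M+2k)+\rho_M(a-2k)=\rho_MJ^*.$$

For the converse, let $K=2k+1$ and $T=2^{K+1}$. Take $K$ light nodes of size $1$ and $M$ critical nodes. One uniformly random entity is *fast*, with $n_h=1$, and the others are slow. The fast entity can repair all light nodes, starting the last at time-step $2^{K-1}-1$. Each other entity can repair a critical node. Thus $J^*\ge M+2k$.

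Fix a deterministic policy. Its decisions at time-step $0$ do not depend on the speeds. Suppose it allocates $M-s$ critical nodes at that time-step, so that the other critical nodes fail. With probability $1-s/M$ the fast entity receives a critical node, and then $J\le M$. Otherwise $J\le M-s+K$. Therefore

$$\mathbb EJ\le M+\frac{s(K-s)}M\le M+\frac{k(k+1)}M=\rho_M(M+2k).$$

By averaging, the same bound holds for a randomized policy. Hence $\mathbb EJ\le\rho_MJ^*$ for some choice of the fast entity.

Finally, for any $k\in\mathbb N$ and $z=k/M$, the fraction in (5) equals

$$\phi+\frac{(z-\phi)^2+z/M}{1+2z}.$$

This exceeds $\phi$, and it tends to $\phi$ for $k=\lfloor\phi M\rfloor$. ∎

**Table I.** Best guarantees under Assumption 2.

| $M$ | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Deterministic | 2/3 | 3/5 | 5/9 | 10/19 | 0.5 |
| Randomized | 3/4 | 5/7 | 37/55 | 71/110 | 0.618… |

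**Remark 1.** Step 2 can be carried out exactly by enumeration. For rational data and fixed $\varepsilon>0$, the linear grouping technique of [9] approximates it within a factor $1-\varepsilon$ in polynomial time, as follows.

Try each value of the optimal number $S\ge1$ of added nodes. By Lemma 2, these may be taken to be the $S$ smallest nodes outside $Q$. Split them into consecutive groups of $s=\lceil\varepsilon S\rceil$ nodes, the last possibly shorter, and round each size up to the largest in its group. For $i\le S-s+1$, the $i$th rounded size is at most the $(i+s-1)$th true size. Hence at least $S-s+1\ge(1-\varepsilon)S$ rounded nodes can be added.

There are at most $\lceil1/\varepsilon\rceil$ rounded sizes, and each list may be sorted after its first entry. A dynamic program over the entities, recording how many nodes of each size are used, solves the rounded problem in $N^{O(1/\varepsilon)}$ arithmetic operations. Its lists are feasible for the true sizes.

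**Example 1.** Let $\Delta_{dec}=0.05$ and $\beta=\infty$. Five nodes have health $0.95$ and five have health $0.05$. One entity has speed $0.05$ and four have speed $0.0025$. Then $J^*=9$: the fast entity repairs the five healthy nodes, and each other entity repairs a critical node. The healthiest-first policy repairs five nodes.

Algorithm 1 repairs $6.2$ nodes on average with $Q_3$, and $5.8$ with $Q_4$. The policy of Theorem 2 uses these sets with probabilities $7/11$ and $4/11$. Its expected reward is exactly $\frac{37}{55}\cdot9$.

## IV. Policies for $M\gg\log(1/\Delta_{dec})$

In the hard instance for Theorem 2, one entity repairs more than $M$ nodes. By Lemma 2, this requires $\Delta_{dec}$ to be exponentially small in $M$. We now consider the case when $M$ is large compared with $\ell=1+\log_2(1+1/\Delta_{dec})$. It is then better to spread the starting nodes along the health ranking.

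Let $f(r)=M\big(1-(1-1/M)^r\big)$. Put a node $r\le N-M+1$ in the set $\widehat Q$ if and only if $\lceil f(r)\rceil>\lceil f(r-1)\rceil$. Since $f(1)=1$ and $f<M$, this selects node $1$ and at most $M$ nodes in all. Complete $\widehat Q$ to $M$ nodes from among the last $M-1$ nodes. The increments of $f$ lie in $(0,1]$, so $F(r)=\lceil f(r)\rceil$ for $r\le N-M+1$.

Define

$$\gamma=\min_{z\ge0}\frac{z+e^{-z}}{1+z}=0.6821\ldots.$$

The minimum is attained at the positive root $z^*=1.146\ldots$ of $e^z=z+2$.

**Theorem 3.** *Suppose Assumption 2 holds.*

*(i) Algorithm 1 with $\widehat Q$ satisfies $\mathbb EJ\ge\big(\gamma-3(\ell/M)^{1/3}\big)J^*$.*

*(ii) For every $\varepsilon>0$ there is a value of $\Delta_{dec}$ such that, for all sufficiently large $M$, no randomized online policy is $(\gamma+\varepsilon)$-optimal on the instances with this rate and $M$ entities.*

*Proof of (i).* For $i\le a$ we have $\mathbb EX_i\ge f(i)/M=1-\big(f(i+1)-f(i)\big)$. Summing, and using $F(r)\le f(r)+1$, we get for each $r\in[a+1]$

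$$r-F(r)+\sum_{i=r}^a\mathbb EX_i\ \ge\ a-f(a+1).$$

Also,

$$f(a+1)=\sum_{i=0}^a(1-1/M)^i\le1+\int_0^ae^{-x/M}\,dx=1+M(1-e^{-a/M}).$$

Let $D_r=\sum_{i=r}^a(\mathbb EX_i-X_i)$, so that $D_{a+1}=0$. Lemma 3 and the definition of $\gamma$ give

$$J\ \ge\ a+Me^{-a/M}-1-\max_rD_r\ \ge\ \gamma J^*-1-\max_rD_r. \tag{6}$$

We next bound the variance of $D_r$. Let $a_h\le\ell$ be the number of indices $i$ with $h_i=h$. Grouping terms by entity gives $\sum_{i=r}^aX_i=\sum_hW_h(g_h)$, where each $W_h$ is a nonincreasing function with values in $[0,a_h]$. Let $g$ be uniform on $\widehat Q$. For $h\ne h'$, the pair $(g_h,g_{h'})$ is a sample without replacement, so

$$\operatorname{Cov}\big(W_h(g_h),W_{h'}(g_{h'})\big)=-\frac{\operatorname{Cov}\big(W_h(g),W_{h'}(g)\big)}{M-1}\le0.$$

The inequality holds because two nonincreasing functions of one random variable have nonnegative covariance. Hence $\mathbb ED_r^2\le\sum_ha_h^2/4\le\ell a/4$.

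For an integer $s\ge1$, let $\mathcal G$ consist of the positive numbers among $a+1-s,\ a+1-2s,\dots$. Then $|\mathcal G|\le a/s$. Since $D_r\le D_{r+1}+1$, Jensen's inequality gives

$$\mathbb E\max_rD_r\le s-1+\mathbb E\Big(\sum_{r\in\mathcal G}D_r^2\Big)^{1/2}\le s-1+\frac a2\sqrt{\ell/s}.$$

Take $s=\lceil u\rceil$, where $u=(J^*)^{2/3}\ell^{1/3}\ge1$. The last expression is then at most $3u/2$. By (6), $\mathbb EJ\ge\gamma J^*-3u$. Since $J^*\ge M$, we have $u\le(\ell/M)^{1/3}J^*$, which proves (i).

*Proof of (ii).* Fix an integer $k\ge2$. Let $T=k(k+1)^k$, $b=\lceil z^*M/k\rceil$ and $p=b/M\le1$. For each *level* $i\in[k]$ take $b$ nodes of size $(k+1)^i$, and add $M$ critical nodes. Independently, each entity is fast ($n_h=k$) with probability $p$ and slow otherwise.

A fast entity can repair one node of each level in increasing order. Indeed, by (2) it starts level $i$ at time-step $(i-1)k(k+1)^{i-1}$. This time plus the size of the node is at most $(k^2+1)(k+1)^{k-1}<T$. Every other entity can take a critical node. If $b'$ entities are fast, then $J^*\ge M+(k-1)\min(b,b')$. Since $b'$ has mean $b$ and variance at most $b$,

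$$\mathbb EJ^*\ge M+(k-1)(b-\sqrt b). \tag{7}$$

On the other hand, an entity that starts a node of level $i$ can start at most $k-i$ further nodes. This is because it finishes no earlier than $k(k+1)^i$, and each further repair multiplies the time by at least $k+1$.

Fix a deterministic policy. Let $x_u$ be the expected number of entities whose first node has a level in $[u]$, with $x_0=0$. The first node of an entity is determined by the speeds of the other entities, even if it is allocated late. Thus the expected number of fast entities whose first node has a level in $[u]$ is $px_u$.

Call an allocated node *additional* if it is not the first node of its entity. Then $J-M$ is at most the number of additional nodes, and none of these is critical. Fix $r\in\{0,\dots,k\}$ and count them in two parts.

- The expected number with level at most $r$ is at most $rb-x_r$.
- A fast entity whose first node has level $i$ repairs at most $k-\max(i,r)$ additional nodes of level above $r$. This is the number of $u\in\{r,\dots,k-1\}$ with $u\ge i$. Slow entities, and entities that take a critical node, repair no additional nodes.

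Consequently,

$$\mathbb EJ-M\ \le\ rb-x_r+p\sum_{u=r}^{k-1}x_u\qquad(0\le r\le k). \tag{8}$$

Average (8) with weights $\pi_0=(1-p)^k$ and $\pi_r=p(1-p)^{k-r}$ for $r\in[k]$. These satisfy $\sum_{r\le u}\pi_r=(1-p)^{k-u}$. The coefficient of $x_u$ therefore vanishes for $1\le u<k$, and that of $x_k$ is negative. Hence

$$\mathbb EJ\le M+b\sum_{u=0}^{k-1}\big(1-(1-p)^{k-u}\big)=M\Big(1+kp-(1-p)\big(1-(1-p)^k\big)\Big). \tag{9}$$

By averaging, (9) also holds for randomized policies. An $\alpha$-optimal policy satisfies $\mathbb EJ\ge\alpha\,\mathbb EJ^*$, so $\alpha$ is at most the ratio of the right sides of (9) and (7). As $M\to\infty$, this ratio tends to

$$\frac{1+z^*-(1-z^*/k)\big(1-(1-z^*/k)^k\big)}{1+z^*-z^*/k}.$$

This in turn tends to $\gamma$ as $k\to\infty$. Since $\Delta_{dec}=1/T$ depends only on $k$, the result follows. ∎

**Remark 2.** Deterministic policies gain no uniform improvement over $1/2$ in this regime. For fixed $k$, the instance in the proof of Theorem 1 has a fixed deterioration rate, and it bounds their guarantee by $(k+1)/(2k+1)$ in the limit $M\to\infty$.

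**Remark 3.** The number $1/\gamma=1.4659\ldots$ is also the limiting optimal competitive ratio for online makespan minimization with a reordering buffer [10] or with limited migration [11]. We know of no reduction between those problems and ours.

## V. Policies for Heterogeneous Rates and Costs

We now use only Assumption 1. The policies in this section solve a finite planning problem at time-step $1$, and we claim no polynomial bound on their running time.

Number the nodes in nondecreasing order of $(1-v_0^j)/\theta_j$. A node is critical if $v_0^j\le\Delta_{dec}^j$. For a given $m$, let $R_h$ be obtained from the optimal list $O_h$ by deleting the nodes of $[m]$ and then deleting the first remaining entry, if there is one.

**Lemma 4.** *The list $R_h$ contains no critical node, and $(g,R_h)$ is feasible for $h$ for every $g\in[m]$. For every set $\mathcal H$ of entities,*

$$\sum_{h\in\mathcal H}|O_h|\le m+|\mathcal H|+\sum_{h\in\mathcal H}|R_h|.$$

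*Proof.* A critical node can only be first in a feasible list. Suppose $R_h$ is nonempty, and let $j>m$ be the entry deleted last. Then $(j,R_h)$ is feasible. By (1) with $t=0$, node $g$ is finished no later than $j$ would be, so $(g,R_h)$ is feasible. The inequality counts the deleted entries. ∎

**Theorem 4.** *Suppose Assumption 1 holds and the costs are equal. Then there is a deterministic $1/2$-optimal online policy and a randomized $\big(\phi-\frac1{4M^2}\big)$-optimal online policy. Both guarantees are best possible in the limit $M\to\infty$.*

*Proof.* Given $m\in[M]$, choose $m$ entities uniformly at random and give them the nodes of $[m]$ at time-step $0$. At the same time-step, give the other entities unallocated critical nodes for as long as any remain.

At time-step $1$, extend the nodes of the chosen entities to disjoint feasible lists. Add as many unallocated nodes as possible, up to $B-M$. Then give one of the remaining nodes to each entity that has had none. This is possible because $B\le N$, and because all critical nodes were allocated if such an entity exists. At most $B$ nodes are allocated in total.

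By Lemma 4, we can shorten the lists $R_h$ to total length $\max(0,J^*-M-m)\le B-M$, independently of which entities are chosen. Their nodes are unallocated at time-step $1$. The shortened lists of the chosen entities therefore form an admissible extension, and

$$\mathbb E[J\mid m]\ge M+\frac mM\max(0,J^*-M-m).$$

For $m=M$ no randomness is needed, and $J\ge\max(M,J^*-M)\ge J^*/2$.

Alternatively, round $\phi M$ to an adjacent integer $m$ with mean $\phi M$. Then $\mathbb Em^2\le\phi^2M^2+1/4$, so

$$\mathbb EJ\ge\phi J^*+M(1-\phi-\phi^2)-\frac1{4M}\ge\Big(\phi-\frac1{4M^2}\Big)J^*.$$

The last claim follows from Theorems 1 and 2. ∎

With unequal costs, testing an entity also spends money that a cheaper entity might have used better. The next policy tests only the cheapest entities. We do not claim that its constant is best possible.

**Theorem 5.** *Suppose Assumption 1 holds. For arbitrary costs and budget, there is a deterministic online policy with $J\ge(\sqrt2-1)J^*-1$.*

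*Proof.* If $\beta=\infty$, the costs are irrelevant and Theorem 4 applies. Otherwise, order the entities so that $c_1\le\dots\le c_M$, and let $\beta_i=\beta-c_1-\dots-c_i$.

Moving a node to an unused entity of smaller index preserves feasibility and does not raise the cost. We may thus assume that the optimal lists use an initial segment of the entities. Discard the entities $i$ with $\beta_i<0$, and let $M$ now count the rest. If none remains, then $J^*=0$.

Let $L$ be the number of noncritical nodes, so that $J^*\le M+L$. If $L\le M$, giving each entity one node at time-step $0$ yields $J\ge J^*/2$. We therefore assume $L>M$, so that $J^*<2L$.

Put $\kappa=1+\sqrt2$. Let $m$ be the least integer in $\{0,\dots,M-1\}$ with

$$\beta_m<(\kappa M-2m)c_{m+1}, \tag{10}$$

and let $m=M$ if there is none. For $i<m$ and $q=\kappa M-2i>2$, we have $\beta_{i+1}\ge\beta_i(1-1/q)\ge\beta_i\sqrt{(q-2)/q}$. The product telescopes, giving

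$$\beta_m\ge\beta\sqrt{1-2/\kappa}=\beta/\kappa.$$

The policy gives the nodes of $[m]$ to entities $1,\dots,m$ at time-step $0$. At time-step $1$, it selects the best affordable plan that extends these nodes to disjoint feasible lists and gives at most one surviving node to each other entity. It suffices to exhibit one such plan whose reward $J$ satisfies $J^*\le\kappa(J+1)$.

Let

$$S=\sum_{h\le m}|R_h|,\qquad C=\sum_{h\le m}c_h|R_h|,\qquad y=\sum_{h>m}|O_h|.$$

Lemma 4 gives $J^*\le2m+S+y$.

Suppose first that $C>\beta_m$. Keep the $d$ cheapest entries of $R_1,\dots,R_m$, with $d<S$ as large as the budget allows. The $d+1$ cheapest entries cost more than $\beta/\kappa$. They are also cheapest among the $S+y$ entries counted above, whose total cost is at most $\beta$. Hence $S+y\le\kappa(d+1)$. The plan has reward $m+d$, and $J^*\le\kappa(m+d+1)$.

Now suppose that $C\le\beta_m$, and keep all $S$ entries. If $y=0$, then $J^*\le2(m+S)$ and we are done. Otherwise $m<M$, and the optimal lists use every entity $h\le m$, with $|O_h|\ge1+|R_h|$. Write $\beta_m-C=\tau\beta_m$ with $\tau\in[0,1]$. The budget constraint on the optimal lists gives $yc_{m+1}\le\tau\beta_m$. By (10), $y\le\tau(\kappa M-2m)$.

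Since $c_{m+1}+\dots+c_M\le\beta_m$, the remaining budget $\tau\beta_m$ pays for one node for each of the next $d=\lfloor\tau(M-m)\rfloor$ entities. Give them unused noncritical nodes. If these run out, the reward is at least $L>J^*/2$. Otherwise the reward is $m+S+d$, and

$$J^*\le2m+S+\tau\kappa(M-m)+\tau(\kappa-2)m\le\kappa(m+S+d+1).$$

Since $1/\kappa=\sqrt2-1$, the result follows. ∎

## VI. Summary

We studied recovery with agencies whose speeds are learned only after they are committed to a component. For homogeneous rates and equal costs under the divisibility condition of [1], we found the best deterministic and randomized guarantees for every number of agencies. They tend to $1/2$ and $0.618\ldots$, and the sharp randomized constant becomes $0.682\ldots$ when the deterioration rate is fixed before the number of agencies grows. We also gave guarantees for repair rates of product form and for unequal costs.

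Open questions include the exact constant for unequal costs, the best randomized guarantee when speeds are revealed only on completion of a repair, and the effect of allowing an agency to abandon its first component.

## References

[1] H. Gehlot, S. Sundaram, and S. V. Ukkusuri, "Policies for multi-agency recovery of physical infrastructure after disasters," arXiv:2009.14181, 2020.

[2] H. Gehlot, S. Sundaram, and S. V. Ukkusuri, "Optimal policies for recovery of multiple systems after disruptions," arXiv:1904.11615.

[3] H. Gehlot, S. Sundaram, and S. V. Ukkusuri, "Control policies for recovery of interdependent systems after disruptions," arXiv:2009.11453, 2020.

[4] A. Lindermayr, N. Megow, and M. Rapp, "Speed-oblivious online scheduling: Knowing (precise) speeds is not necessary," arXiv:2302.00985, 2023.

[5] F. Eberle, R. Hoeksma, N. Megow, L. Nölke, K. Schewior, and B. Simon, "Speed-robust scheduling: Sand, bricks, and rocks," in *Proc. IPCO*, 2021.

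[6] F. Eberle, N. Megow, and K. Schewior, "Online throughput maximization on unrelated machines: Commitment is no burden," arXiv:1912.10769.

[7] R. M. Karp, U. V. Vazirani, and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," in *Proc. STOC*, 1990, pp. 352–358.

[8] A. C.-C. Yao, "Probabilistic computations: Toward a unified measure of complexity," in *Proc. FOCS*, 1977, pp. 222–227.

[9] W. Fernandez de la Vega and G. S. Lueker, "Bin packing can be solved within $1+\varepsilon$ in linear time," *Combinatorica*, vol. 1, no. 4, pp. 349–355, 1981.

[10] M. Englert, D. Özmen, and M. Westermann, "The power of reordering for online minimum makespan scheduling," in *Proc. FOCS*, 2008.

[11] S. Albers and M. Hellwig, "On the value of job migration in online makespan minimization," arXiv:1111.0773, 2011.
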